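\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
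\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bf Heterogeneous Mean Field Games, Gaussian Width\\ and a Folk Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study closed-loop equilibria of the $N$-player games behind Heterogeneous Mean Field Games (HMFG), with bounded Lipschitz data on the torus, unit volatility and no monotonicity. Each player has influence $O(1/N)$ on the others, but we show that this does not imply mean field behavior. The relevant quantity is the Gaussian width of the set of payoff profiles that the population can create. On any horizon, the average Nash regret of every strategy profile differs from its mean field optimality gap by at most a constant times a power of this width. Conversely, every terminal interaction of non-vanishing width has exact Nash equilibria that are not mean field optimal, once the horizon, dynamics and running costs are chosen suitably and some types are made indifferent. When the Hamiltonian has a Lipschitz gradient, small width and small sampling bias give quantitative propagation of chaos towards approximate weak equilibria. Both conditions hold if the number of players per type tends to infinity. For any fixed number of players per type, we use error-correcting codes to build an HMFG with quadratic cost, smooth in the state and in the law ensemble, which has a unique weak equilibrium. Along a sequence of $N$, its $Ce^{-cN}$-Nash equilibria nevertheless satisfy a folk theorem for a fixed fraction of the players.
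\end{abstract}

\noindent{\bf Keywords:} Heterogeneous Mean Field Game, closed-loop equilibrium, propagation of chaos, Gaussian width, folk theorem

\medskip
\noindent{\it 2020 AMS Mathematics Subject Classification:} 91A16, 91A15, 91A43, 49N80, 60G15

\section{Introduction}

Mean Field Game (MFG) theory, initiated by Huang-Malham\'e-Caines \cite{HMC} and Lasry-Lions \cite{LL}, replaces a large game by the problem of a representative player who takes the population as given. The usual justification is that each player has an influence of order $1/N$ on everyone else. For closed-loop strategies this argument is incomplete, because a player is observed and the others may react to her by a macroscopic amount. For homogeneous games the difficulty was resolved by Cardaliaguet-Delarue-Lasry-Lions \cite{CDLL} under monotonicity, and by Lacker \cite{La} without it. Lacker showed that limits of approximate closed-loop equilibria are weak equilibria of the MFG, in which the population flow may be random.

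Many applications are not symmetric. Graphon MFG, see e.g.\ \cite{ACL,CH}, let each player interact with her own weighted average of the population. The Heterogeneous Mean Field Game (HMFG) of Qiao \cite{Q} goes further: the data are arbitrary Lipschitz functions of the ensemble of laws of all types. The finite game has $K$ types and, in our notation, $n$ players of each type. For $n=1$ it is a general game in which every player has influence $O(1/N)$. The paper \cite{Q} studies local well-posedness and builds approximate $N$-player equilibria from the HMFG equilibrium, with $n$ and $K$ both large. It does not address the converse question: does the HMFG describe all equilibria of the finite game? This amounts to asking whether mean field behavior comes from small influence alone, or from some structure shared by homogeneous and graphon games.

In this paper we show that small influence is not enough, and we identify the missing condition. We work on the torus, with unit volatility and bounded Lipschitz data. Let $G_i(x,y)$ be the terminal payoff of player $i$ when her state is $x$ and the configuration of the population is $y$. With $\gamma_i$ independent standard Gaussians, define the \emph{width} of the interaction by
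$$\fw(G)=\sup_x\frac1N\,\E\max_y\sum_{i=1}^N\gamma_i\,G_i(x,y).$$
Let $\fw$ be the sum of $\fw(G)$ and the analogous quantity for the Hamiltonian. Small influence limits what one player can do to the population. Small width limits the ability of the population to reward or punish many players separately.

Our first result, Theorem \ref{thm:suff}, holds on any horizon. For every strategy profile, the average Nash regret and the average failure of mean field optimality differ by at most $C\fw^\kappa$. Theorem \ref{thm:nec} is a converse for each terminal interaction. If $\fw(G)$ does not vanish, one can choose a horizon and non-interacting dynamics and running costs, and set the payoffs of some types to zero, so that an exact Nash equilibrium is not mean field optimal. Together they give the necessary and sufficient condition of Corollary \ref{cor:iff}. The proofs rest on two observations. The average incentive that a random vector of rewards gives to independent Brownian players is at most a multiple of its Gaussian width. Moreover, small width is propagated by the stochastic Hamilton-Jacobi-Bellman (HJB) equation.

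A second objective is propagation of chaos, for which we also assume that the Hamiltonian has a Lipschitz gradient. Theorem \ref{thm:chaos} shows that, when regret and width are small, the population looks like an independent sample from a random flow. This flow is an approximate weak equilibrium of the $K$-type HMFG, up to an explicit sampling bias. Width and bias vanish when $n\to\infty$, uniformly in $K$, and also for bounded graphon interactions with $n=1$. If the data are Lipschitz in the type, $K\to\infty$, and regret and bias vanish, all limit points are weak equilibria (Theorem \ref{thm:limit}).

Finally, Theorem \ref{thm:folk} shows that the condition $n\to\infty$ cannot be dropped for general data. For each fixed $n$ we construct an HMFG with quadratic cost, whose terminal payoff is smooth in the state and the ensemble and measurable in the type. In its only weak equilibrium nobody uses any control. Yet, along a sequence of $N$, a fixed fraction of the players can be made to follow any drift in a large bounded class, in a profile where no deviation gains more than $Ce^{-cN}$. The population writes one bonus for each of their types into a word of an error-correcting code, and the payoff function reads it. Thus the theorem of \cite{La} does not extend to HMFG. We do not know whether exact equilibria can behave in this way when all control costs are strictly convex. Our exponents are not optimized.

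We now discuss earlier work. The compactness method of \cite{La} was extended to common noise by Lacker-Le Flem \cite{LF}, and to graphon and moderate interactions by Djete \cite{Dj}. These results are qualitative, and they cover common noise, which we do not treat. Cirant-Jackson-Redaelli \cite{CJR} compare closed-loop, open-loop and distributed equilibria of non-symmetric games with weak interactions, under smoothness and semi-monotonicity. Averaging over deviators and using the independence of their noises is the idea of \cite{La}. The principle that few players can be pivotal is due to Fudenberg-Levine-Pesendorfer \cite{FLP} and Al-Najjar-Smorodinsky \cite{AS}. Sugaya-Wolitzky \cite{SW} relate cooperation in repeated games to the channel capacity of the monitoring structure; here all states are observed, and the constraint lies in the payoffs. Cardaliaguet-Rainer \cite{CR} found a folk theorem for symmetric ergodic games, where the horizon is infinite. Low complexity as a criterion for the mean field approximation of Gibbs measures comes from Chatterjee-Dembo \cite{CD} and, in terms of Gaussian width, from Eldan \cite{El}. The rules for computing with widths are standard in learning theory \cite{BM}. Our bonuses are contracts in the style of Holmstr\"om-Milgrom \cite{HM}, and codes were used to design hard games by Rubinstein \cite{Ru}.

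The paper is organized as follows. Section \ref{sec:setup} collects the technical tools. Section \ref{sec:game} introduces the games and the width. Section \ref{sec:opt} proves the criterion for mean field optimality, Section \ref{sec:chaos} proves propagation of chaos, and Section \ref{sec:folk} proves the folk theorem.

\section{Setup}\label{sec:setup}

Unless stated otherwise, $C$ depends only on the dimension $d$, the horizon $T$ and the constant $L$ in the assumptions below. It may change from line to line.

\subsection{Law Ensembles and Basic Estimates}

Let $\T=(\R/2\pi\mathbb Z)^d$, with geodesic distance $|x-y|\le\pi\sqrt d$. Paths in $\T$ are lifted to $\R^d$ whenever increments are used. Let $I=(0,1]$. As in \cite{Q}, $\cM_0$ is the space of measurable maps $\mu:I\to\mathcal P(\T)$, with the metric
$$d_1(\mu,\nu)=\int_IW_1(\mu^\theta,\nu^\theta)\,d\theta .$$

Let $P_t$ be the semigroup of Brownian motion on $\T$. Its kernel satisfies $\|Dp_t\|_{L^1}\le\sqrt{d/t}$, so
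\begin{equation}\label{heat}
\|DP_tf\|_\infty\le\min\big(\Lip f,\ \sqrt{d/t}\,\|f\|_\infty\big),\qquad \Lip(DP_tf)\le \sqrt{d/t}\,\Lip f .
\end{equation}
Define $\cV f(t)=\int_t^T(s-t)^{-1/2}f(s)\,ds$. We will use the following form of Gronwall's inequality.

\begin{lem}\label{lem:gronwall}
Let $f,g\ge0$ be integrable on $[0,T)$, with $f\le g+C\cV f$. Then $f\le\sum_{k\ge0}(C\cV)^kg$. The integral of this series is at most $C'\int_0^Tg$. If $g(t)=a(T-t)^{-1/2}$, the series is at most $C'g$.
\end{lem}
\begin{proof}
Iterate the inequality. Use $\cV^2f(t)=\pi\int_t^Tf$, $\|\cV f\|_{L^1}\le2\sqrt T\|f\|_{L^1}$ and $\cV[(T-\cdot)^{-1/2}]=\pi$.
\end{proof}

Call a Borel field $\beta:[0,T)\times\T\to\R^d$ \emph{regular} if $|\beta|\le L$ and $\Lip\beta_t\le C(T-t)^{-1/2}$. For $x\in\T$ and a continuous path $\omega$ with $\omega_0=0$, let $S^\beta(x,\omega)$ be the unique solution of $y_t=x+\int_0^t\beta_s(y_s)ds+\omega_t$. For any path of the form $y_t=x+\int_0^tv_sds+\omega_t$, the usual Gronwall inequality gives
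\begin{equation}\label{ode}
\sup_t|y_t-S_t^\beta(x,\omega)|\le C\sup_t\Big|\int_0^t\big(v_s-\beta_s(y_s)\big)ds\Big| .
\end{equation}

\subsection{Gaussian Width}

Let $\gamma$ be a standard Gaussian vector in $\R^N$. The \emph{width} of a bounded set $V\subset\R^N$ is
$$\cW(V)=\frac1N\,\E\sup_{v\in V}\langle\gamma,v\rangle .$$
The width $\cW(\xi)$ of a bounded random vector $\xi=(\xi_i)_{i\le N}$ is the width of the support of its law. Equivalently, $\cW(\xi)=\frac1N\E h_\xi(\gamma)$, where $h_\xi(z)=\esssup\langle z,\xi\rangle$ for $z\in\R^N$. If the $\xi_i$ take values in $\R^d$, we add the widths of the $d$ components.

\begin{lem}\label{lem:width}
(i) $\cW$ is a seminorm, and $\cW(\xi)\le\max_i\|\xi_i\|_\infty$.

(ii) $\cW(\E[\xi|\cG])\le\cW(\xi)$ for every $\sigma$-algebra $\cG$. If $(\xi_s)$ is a bounded, jointly measurable family and $\nu$ is a finite signed measure, then $\cW(\int\xi_s\,\nu(ds))\le\int\cW(\xi_s)\,|\nu|(ds)$.

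(iii) Let $\xi_i=f_i(\zeta^1_i,\dots,\zeta^r_i)$, where each $f_i$ is deterministic and $1$-Lipschitz on Euclidean $\R^r$. Then $\cW(\xi)\le\sum_{k\le r}\cW(\zeta^k)$. The same holds for images of sets.
\end{lem}
\begin{proof}
For fixed $z$, the map $\xi\mapsto h_\xi(z)$ is sublinear and does not increase under conditional expectation. Also $h_{-\xi}(z)=h_\xi(-z)$. With Fubini's theorem and the symmetry of $\gamma$, this gives (i) and (ii).

For (iii), consider the centered Gaussian processes $\sum_i\gamma_if_i(z_i)$ and $\sum_{i,k}\gamma_{ik}z_i^k$, indexed by $z$ in the support of $\zeta$. The increments of the first have smaller variance. By the Sudakov-Fernique inequality \cite[Theorem 7.2.11]{Ve}, its expected supremum is smaller.
\end{proof}

We also need Sudakov's minoration \cite[Theorem 7.4.1]{Ve}: for $\eta>0$, a compact set $V\subset\R^N$ has a Borel partition into sets of diameter at most $\eta\sqrt N$, whose number is at most
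\begin{equation}\label{sudakov}
\exp\big(CN\,\cW(V)^2/\eta^2\big).
\end{equation}

The next lemma explains why the width appears in a game. If $\xi_i$ is the reward of player $i$, then $Z^{ii}$ is its sensitivity to her own noise.

\begin{lem}\label{lem:key}
Let $W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions in a filtration $(\cF_t)$. Let $\xi$ be a bounded random vector with square-integrable representation $\xi_i=\E[\xi_i|\cF_0]+\sum_j\int_0^TZ_t^{ij}\cdot dW_t^j$. Then
$$\frac1N\sum_{i=1}^N\E\int_0^T|Z_t^{ii}|\,dt\le\sqrt T\,\cW(\xi).$$
\end{lem}
\begin{proof}
Let $e^i_t=Z_t^{ii}/|Z_t^{ii}|$, taking a fixed unit vector where $Z_t^{ii}=0$. By L\'evy's theorem, the processes $B^i=\int_0^\cdot e^i_t\cdot dW_t^i$ are independent Brownian motions. By It\^o's isometry,
$$\sum_i\E\int_0^T|Z_t^{ii}|\,dt=\E\langle B_T,\xi\rangle\le\E\sup_{v\in\operatorname{supp}\xi}\langle B_T,v\rangle=N\sqrt T\,\cW(\xi).\qedhere$$
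\end{proof}

\section{Heterogeneous Mean Field Games}\label{sec:game}

\subsection{Heterogeneous $N$-Player Game}

The action space $A$ is a compact metric space. The data are Borel functions
$$(b,F):I\times[0,T]\times\T\times\cM_0\times A\to\R^d\times\R,\qquad G:I\times\T\times\cM_0\to\R,$$
and a Borel family of initial laws $(\mu_0^\theta)_{\theta\in I}$.

\begin{assum}\label{as:lip}
The functions $b,F,G$ are bounded by $L$ and are $L$-Lipschitz in $(x,\mu)$ for the metric $|x-x'|+d_1(\mu,\mu')$. The functions $b,F$ are continuous in $a$.
\end{assum}

Define
$$h(\theta,t,x,p,\mu,a)=b(\theta,t,x,\mu,a)\cdot p+F(\theta,t,x,\mu,a),\qquad H=\max_{a\in A}h .$$
The maximum has a measurable selector. The Hamiltonian $H$ is $L$-Lipschitz in $p$. It is bounded by $L(1+|p|)$, and is $L(1+|p|)$-Lipschitz in $(x,\mu)$. The next assumption is in force only where stated.

\begin{assum}\label{as:smooth}
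$\partial_pH$ exists and is $L$-Lipschitz in $(x,p,\mu)$.
\end{assum}

There are $N=Kn$ players, divided into the groups $\cC_l=\{(l-1)n+1,\dots,ln\}$, $l\le K$. Player $i\in\cC_l$ has type $\theta_i=l/K$. The empirical ensemble of $y\in\T^N$ is
$$\phi[y]^\theta=\frac1n\sum_{j\in\cC_{\lceil\theta K\rceil}}\delta_{y_j},\qquad\text{so that}\qquad d_1(\phi[y],\phi[y'])\le\frac1N\sum_j|y_j-y'_j| .$$

Under a reference measure $\PP^0$, let $X^1,\dots,X^N$ be independent Brownian motions on $\T$ with $X_0^i\sim\mu_0^{\theta_i}$. Let $(\cF_t)$ be their augmented filtration, and put $\phi_t=\phi[X_t]$. A \emph{closed-loop strategy} is a progressively measurable $A$-valued process. For a profile $\alpha=(\alpha^1,\dots,\alpha^N)$, Girsanov's theorem gives an equivalent measure $\PP^\alpha$, equal to $\PP^0$ on $\cF_0$, under which
$$dX_t^i=b(\theta_i,t,X_t^i,\phi_t,\alpha_t^i)\,dt+dW_t^i .$$
Here the $W^i$ are independent Brownian motions, and they have the martingale representation property. A unilateral deviation changes only one drift, so
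\begin{equation}\label{density}
\E^\alpha\big[(d\PP^{(a,\alpha^{-i})}/d\PP^\alpha)^4\big]\le C\qquad\text{for every strategy }a .
\end{equation}
Player $i$ maximizes
$$J_i(\alpha)=\E^\alpha\Big[G(\theta_i,X_T^i,\phi_T)+\int_0^TF(\theta_i,t,X_t^i,\phi_t,\alpha_t^i)\,dt\Big].$$

\begin{defn}
The \emph{regret} of $\alpha$ is $\Reg(\alpha)=\frac1N\sum_i\big[\sup_aJ_i(a,\alpha^{-i})-J_i(\alpha)\big]$. The profile is a \emph{Nash equilibrium} if $\Reg(\alpha)=0$.
\end{defn}

\begin{rem}
For $n=1$ the model imposes nothing beyond small influence. Suppose that coefficients $f_i(x,y)$ are Lipschitz for $|x-x'|+\frac1N\sum_j|y_j-y_j'|$. Let $\mu^{(j)}$ be the average of $\mu^\theta$ over $(\frac{j-1}N,\frac jN]$. Then $f(\theta,x,\mu)=\int f_{\lceil\theta N\rceil}(x,y)\prod_j\mu^{(j)}(dy_j)$ has the same Lipschitz constant, and $f(\theta_i,x,\phi[y])=f_i(x,y)$.
\end{rem}

\subsection{HMFG System in a Random Environment}

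A \emph{flow} is a continuous adapted $\cM_0$-valued process $\rho$ on a filtered probability space satisfying the usual conditions. A representative player of type $\theta$ observes this filtration, has her own independent noise, and has no effect on $\rho$. Her value function is described by the stochastic HJB equation \cite{Pe}. We use only its mild form:
\begin{equation}\label{hjb}
u^\theta_t=\E\Big[P_{T-t}G(\theta,\cdot,\rho_T)+\int_t^TP_{s-t}H(\theta,s,\cdot,Du^\theta_s,\rho_s)\,ds\,\Big|\,\cF_t\Big].
\end{equation}

\begin{lem}\label{lem:hjb}
Under Assumption \ref{as:lip}, equation \eqref{hjb} has a unique bounded, progressively measurable, $C^1(\T)$-valued solution on $[0,T)$, up to modification. For some $R_0=R_0(d,T,L)$,
\begin{equation}\label{ubounds}
\|u_t^\theta\|_\infty+\|Du_t^\theta\|_\infty\le R_0,\qquad\Lip(Du_t^\theta)\le C(T-t)^{-1/2}.
\end{equation}
\end{lem}
\begin{proof}
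Take optional versions of the conditional expectations in the separable space $C^1(\T)$. By \eqref{heat}, the right side of \eqref{hjb} is a contraction for the norm $\sup_te^{-\lambda(T-t)}\esssup\|u_t\|_{C^1}$ when $\lambda=\lambda(d,T,L)$ is large. This gives existence, uniqueness and the first bound.

Let $u^k$ be the Picard iterates starting from $0$, and put $\ell_k(t)=\esssup\Lip(Du_t^k)$. The iterates are uniformly bounded in $C^1$, so \eqref{heat} gives $\ell_{k+1}\le C(T-t)^{-1/2}+C\cV\ell_k$. Hence every $\ell_k$ is bounded by the series of Lemma \ref{lem:gronwall}. This bound passes to the limit.
\end{proof}

We choose versions that satisfy \eqref{ubounds} everywhere. The iteration also allows us to take them measurable in $\theta$. Under Assumption \ref{as:smooth}, the optimal drift
$$\beta_t^\theta(x)=\partial_pH(\theta,t,x,Du_t^\theta(x),\rho_t)$$
is a random regular field. Freeze this field, and let $\Psi(\rho)_t^\theta$ be the law of $S_t^{\beta^\theta}(\xi,B)$, where $\xi\sim\mu_0^\theta$ and $B$ is an independent Brownian motion. Then $\Psi(\rho)$ is a flow. Its $K$-type version is $\Psi^K(\rho)^\theta=\Psi(\rho)^{\lceil\theta K\rceil/K}$.

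\begin{defn}
A flow $\rho$ is a \emph{weak equilibrium} of the HMFG if $\Psi(\rho)=\rho$. It is a weak equilibrium of the $K$-type HMFG if $\Psi^K(\rho)=\rho$.
\end{defn}

For deterministic $\rho$, this is the forward-backward PDE system of \cite{Q} with unit volatility.

\begin{lem}\label{lem:stab}
Let Assumptions \ref{as:lip} and \ref{as:smooth} hold. Fix $\theta$ and two flows $\rho,\rho'$ on the same filtered space. Let $e_G=\E\sup_x|G(\theta,x,\rho_T)-G(\theta,x,\rho_T')|$ and
$$e(t)=\E\sup_{x,\,|p|\le R_0}\big|(H,\partial_pH)(\theta,t,x,p,\rho_t)-(H,\partial_pH)(\theta,t,x,p,\rho_t')\big| .$$
Then $\E\sup_tW_1(\Psi(\rho)_t^\theta,\Psi(\rho')_t^\theta)\le C\big(e_G+\int_0^Te(t)dt\big)$.
\end{lem}
\begin{proof}
By \eqref{heat} and \eqref{hjb}, the function $f(t)=\E\|Du_t-Du_t'\|_\infty$ satisfies $f\le Ce_G(T-t)^{-1/2}+C\cV e+C\cV f$. Lemma \ref{lem:gronwall} gives $\int f\le C(e_G+\int e)$. Since $\E\|\beta_t-\beta_t'\|_\infty\le Lf(t)+e(t)$, the claim follows from \eqref{ode}.
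\end{proof}

We now place the representative players in the environment created by the finite game. Given a profile $\alpha$, solve \eqref{hjb} under $\PP^\alpha$ with $\rho=\phi$, and write $u^i=u^{\theta_i}$ and $\beta^i=\beta^{\theta_i}$. Put
$$H^i_t(x)=H(\theta_i,t,x,Du^i_t(x),\phi_t),\qquad h^i_t(x,a)=h(\theta_i,t,x,Du^i_t(x),\phi_t,a).$$

\begin{defn}
The \emph{mean field optimality gap} of $\alpha$ is
$$\Gap(\alpha)=\frac1N\sum_i\E^\alpha\int_0^T\big[H^i_t(X_t^i)-h^i_t(X_t^i,\alpha_t^i)\big]dt\ \ge0 .$$
\end{defn}

The gap is zero exactly when each player, at almost every time, takes an action that is optimal for a representative player of her type at her position. Its definition does not need Assumption \ref{as:smooth}.

\subsection{Width of the Interaction}

\begin{defn}
For a bounded function $f$ on $I\times\cM_0$, let $\cW_N(f)$ be the width of the set $\{(f(\theta_i,\phi[y]))_{i\le N}:y\in\T^N\}$. Define
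$$\fw(G)=\sup_x\cW_N(G(\cdot,x,\cdot)),\qquad\fw(H)=\sup_{t,x,p}\frac{\cW_N(H(\cdot,t,x,p,\cdot))}{1+|p|},\qquad\fw=\fw(G)+\fw(H).$$
\end{defn}

In Section \ref{sec:chaos} we need one more quantity, which does not involve strategies. Call $\nu\in\cM_0$ a \emph{step ensemble} if it is constant on each interval $(\frac{l-1}K,\frac lK]$. For such $\nu$, let $Y^\nu\in\T^N$ have independent coordinates with laws $\nu^{\theta_i}$. Under Assumption \ref{as:smooth}, the \emph{sampling bias} is
$$\fs=\sup_{f,\nu}\big|\E f(\phi[Y^\nu])-f(\nu)\big|.$$
Here $\nu$ runs over step ensembles, and $f$ runs over the functions $G(\theta_i,x,\cdot)$, $H(\theta_i,t,x,p,\cdot)/(1+|p|)$ and $\partial_pH(\theta_i,t,x,p,\cdot)$.

\begin{eg}\label{eg:width}
(i) \emph{General data.} Players of one type have the same coefficients, so
$$\fw\le\frac{2L}N\sum_l\E\Big|\sum_{i\in\cC_l}\gamma_i\Big|\le\frac{2L}{\sqrt n}.$$
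Cutting $\T$ into cubes of side about $\eta$ gives $\E d_1(\phi[Y^\nu],\nu)\le C\eta+C(\eta^{-d}/n)^{1/2}$. Hence
\begin{equation}\label{empirical}
\E d_1(\phi[Y^\nu],\nu)\le Cn^{-1/(d+2)},\qquad\fs\le Cn^{-1/(d+2)}.
\end{equation}

(ii) \emph{Data Lipschitz in the type.} If $b,F,G$ are $L$-Lipschitz in $\theta$, summation by parts gives $\fw\le\frac CN\E\max_k|\sum_{i\le k}\gamma_i|\le CN^{-1/2}$, for any $n$.

(iii) \emph{Graphons.} Suppose that $b,F,G,\partial_pH$ depend on $\mu$ only through
$$z(\theta,\mu)=\int_Ig(\theta,\theta')\int_\T\psi\,d\mu^{\theta'}d\theta',\qquad|g|,|\psi|\le1,$$
and are $L$-Lipschitz in $z$. Then $z(\theta_i,\phi[y])=\frac1N\sum_jg_{ij}\psi(y_j)$ with $|g_{ij}|\le1$. Thus $\cW_N(z)\le N^{-2}\sum_j\E|\sum_i\gamma_ig_{ij}|\le N^{-1/2}$. Also, $z(\theta_i,\phi[Y^\nu])$ has mean $z(\theta_i,\nu)$ and variance at most $1/N$. With Lemma \ref{lem:width}(iii) we get $\fw+\fs\le CN^{-1/2}$, for any $n$ and any measurable $g$.
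\end{eg}

\section{Mean Field Optimality}\label{sec:opt}

\subsection{Small Width Is Sufficient}

Fix a profile $\alpha$, write $\E=\E^\alpha$, and put $\bar\fw=\fw^{1/(d+1)}$. The proofs use $\fw$ only as an upper bound for widths, so we may assume $0<\fw\le2L$. We write $u_t(x)$, $H_t(x)$ and $\beta_t(x)$ for the random vectors with coordinates $u^i_t(x)$, $H^i_t(x)$ and $\beta^i_t(x)$. We first show that the HJB equation propagates small width.

\begin{lem}\label{lem:prop}
Under Assumption \ref{as:lip}, for $t<T$ and $x\in\T$,
$$\cW(u_t(x))\le C\bar\fw,\qquad\cW(Du_t(x))+\cW(H_t(x))\le C\bar\fw\,(T-t)^{-1/2}.$$
If Assumption \ref{as:smooth} also holds, then $\cW(\beta_t(x))\le C\bar\fw^{1/2}(T-t)^{-1/2}$.
\end{lem}
\begin{proof}
We claim that, for any random vector $p=(p_i)$ with $|p_i|\le R_0+1$,
\begin{equation}\label{compose}
\cW\big((H(\theta_i,t,x,p_i,\phi_t))_i\big)\le C\big(\cW(p)+\bar\fw\big).
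\end{equation}
Let $Q$ be a $\bar\fw$-net of the ball of radius $R_0+1$, with at most $C\bar\fw^{-d}$ points. The quantity
$$\min_{q\in Q}\big\{H(\theta_i,t,x,q,\phi_t)+L|p_i-q|\big\}$$
is within $2L\bar\fw$ of $H(\theta_i,t,x,p_i,\phi_t)$. It is a $(1+L)$-Lipschitz function of $p_i$ and of the numbers $H(\theta_i,t,x,q,\phi_t)$, $q\in Q$. By Lemma \ref{lem:width}(i) and (iii), the left side of \eqref{compose} is at most $C\cW(p)+C\bar\fw^{-d}\fw+2L\bar\fw$. This proves the claim.

Let $f(t)=\sup_x\cW(Du_t(x))$, which is bounded. Differentiate the heat kernels in \eqref{hjb}, and apply Lemma \ref{lem:width}(ii) and \eqref{compose}. We obtain
$$f(t)\le C\fw\,(T-t)^{-1/2}+C\cV(f+\bar\fw)(t)\le C\bar\fw\,(T-t)^{-1/2}+C\cV f(t).$$
Lemma \ref{lem:gronwall} gives the bound for $Du$. Then \eqref{compose} gives the bound for $H$, and \eqref{hjb} gives the bound for $u$.

Under Assumption \ref{as:smooth}, each partial derivative of $H$ in $p$ is within $L\eta$ of the difference quotient with step $\eta\le1$. By \eqref{compose}, $\cW(\beta_t(x))\le C\eta+C\eta^{-1}\bar\fw(T-t)^{-1/2}$. Take $\eta=\min(1,\bar\fw^{1/2})$.
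\end{proof}

\begin{thm}\label{thm:suff}
Let Assumption \ref{as:lip} hold, and let $\kappa=\frac1{2(d+1)(d+4)}$. For all $K$ and $n$, and every profile $\alpha$,
$$|\Gap(\alpha)-\Reg(\alpha)|\le C\,\fw^\kappa .$$
\end{thm}
\begin{proof}
\emph{Step 1: smoothing.} For an integer $m\ge1$, let $j_m$ be the Jackson kernel, that is, the probability density on $\T$ proportional to $\prod_{k\le d}\big(\sin(mx_k/2)/\sin(x_k/2)\big)^4$. It satisfies $\int|x|j_m\le C/m$. Consider the orthonormal basis of $L^2(\T)$ made of products of sines and cosines, and write $-\Delta e=\lambda_ee$ for its elements. Then
$$j_m*f=\sum_ec_e\langle f,e\rangle e,\qquad|c_e|\le1 .$$
The sum has at most $Cm^d$ terms, and they satisfy $|e|\le C$, $|De|\le Cm$ and $\lambda_e\le Cm^2$.

Put $v^i=j_m*u^i$, where $u_T^i=G(\theta_i,\cdot,\phi_T)$. By \eqref{ubounds},
\begin{equation}\label{moll}
|v_t^i-u_t^i|\le\frac Cm,\qquad|Dv_t^i-Du_t^i|+|j_m*H_t^i-H_t^i|\le\frac C{m\sqrt{T-t}} .
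\end{equation}

\emph{Step 2: sensitivity to one's own noise.} Let $U_t^{i,e}=\langle u_t^i,e\rangle$. Testing \eqref{hjb} against $e$ shows that
\begin{equation}\label{mart}
M_t^{i,e}=U_t^{i,e}+\int_0^t\Big(\langle H_s^i,e\rangle-\frac{\lambda_e}2U_s^{i,e}\Big)ds
\end{equation}
is a martingale, bounded by $Cm^2$. Write $dM^{i,e}=\sum_jZ^{ij,e}\cdot dW^j$, and put $z_{i,e}=\int_0^T|Z_t^{ii,e}|dt$. Then $\E z_{i,e}^2\le Cm^4$. By Lemmas \ref{lem:width} and \ref{lem:prop}, the vector $(M_T^{i,e})_i$ has width at most $Cm^2\bar\fw$. Lemma \ref{lem:key} gives
\begin{equation}\label{self}
\frac1N\sum_i\E z_{i,e}\le Cm^2\bar\fw .
\end{equation}
Let $\QQ=\PP^{(a,\alpha^{-i})}$ for some strategy $a$, and let $\zeta=d\QQ/d\PP^\alpha$. By H\"older's inequality and \eqref{density},
\begin{equation}\label{selfQ}
\E^\QQ z_{i,e}\le(\E z_{i,e})^{1/2}(\E\zeta^4)^{1/4}(\E z_{i,e}^2)^{1/4}\le Cm\,(\E z_{i,e})^{1/2}.
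\end{equation}

\emph{Step 3: verification.} In the product rule the terms containing $\lambda_e$ cancel, and
\begin{align*}
d\big[U_t^{i,e}e(X_t^i)\big]={}&-\langle H_t^i,e\rangle e(X_t^i)\,dt+U_t^{i,e}De(X_t^i)\cdot dX_t^i\\
&+Z_t^{ii,e}\cdot De(X_t^i)\,dt+e(X_t^i)\sum_jZ_t^{ij,e}\cdot dW_t^j .
\end{align*}
Under $\QQ$, the process $X^i$ has drift $b(\theta_i,t,X^i_t,\phi_t,a_t)$, and $W^i$ has a drift bounded by $2L$. The other $W^j$ remain Brownian motions. The local martingales that appear are $\QQ$-martingales, by \eqref{density} and the Cauchy-Schwarz inequality. Hence the integral of the second line has $\QQ$-expectation at most $Cm\,\E^\QQ z_{i,e}$ in absolute value.

Multiply by $c_e$, sum over $e$, and add the running payoff. Put $V_i=\E u_0^i(X_0^i)$. By \eqref{moll} and \eqref{selfQ}, for every strategy $a$,
\begin{equation}\label{verif}
\Big|J_i(a,\alpha^{-i})-V_i+\E^\QQ\int_0^T\big[H_t^i(X_t^i)-h_t^i(X_t^i,a_t)\big]dt\Big|\le r_i,
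\end{equation}
where $r_i=C/m+Cm^2\sum_e(\E z_{i,e})^{1/2}$ does not depend on $a$.

The integrand in \eqref{verif} is nonnegative. It vanishes when $a_t$ is a measurable maximizer of $h^i_t(X_t^i,\cdot)$, which is a closed-loop strategy. Therefore $|\sup_aJ_i(a,\alpha^{-i})-V_i|\le r_i$. Combine this with \eqref{verif} for $a=\alpha^i$, and average over $i$. By \eqref{self},
$$|\Gap(\alpha)-\Reg(\alpha)|\le\frac2N\sum_ir_i\le\frac Cm+Cm^{d+3}\bar\fw^{1/2}.$$
Take $m=\lceil\fw^{-\kappa}\rceil$.
\end{proof}

\subsection{Small Width Is Necessary}

\begin{thm}\label{thm:nec}
Given $d$, $L$ and $\delta>0$, there exist $T,L',K_0$, and a constant $c>0$ depending only on $d$ and $L$, with the following property. Suppose that $G$ satisfies Assumption \ref{as:lip}, that $K\ge K_0$ and that $\fw(G)>\delta$. Then there exist an action space, an initial law, a Borel set $\Theta\subset I$, and functions $b,F$ not depending on $\mu$, such that:

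(i) the data $(b,F,\one_\Theta(\theta)G)$ on $[0,T]$ satisfy Assumption \ref{as:lip} with constant $L'$;

(ii) the corresponding $N$-player game has a Nash equilibrium $\alpha$ with $\Gap(\alpha)\ge c\,\delta^3$.
\end{thm}
\begin{proof}
In this proof $c$ and $C$ depend only on $d$ and $L$. Note that $\delta<L$.

\emph{Step 1: the game.} Choose $x_0$ with $\cW_N(G(\cdot,x_0,\cdot))>\delta$, and put $g_i(y)=G(\theta_i,x_0,\phi[y])$. Let $K_0=\lceil8\pi\sqrt dL/\delta\rceil$. Divide the types into $K_0$ blocks whose sizes differ by at most one. A maximum of a sum is at most the sum of the maxima. So one block, with set of players $\cS$, satisfies
\begin{equation}\label{block}
\E\max_y\sum_{i\in\cS}\gamma_ig_i(y)\ge\delta|\cS|,\qquad\frac1{2K_0}\le\frac{|\cS|}N\le\frac2{K_0}.
\end{equation}
Let $\Theta$ be the union of the intervals $(\frac{l-1}K,\frac lK]$ of this block. For $z\in\R^\cS$, let $y^*(z)$ be a Borel maximizer of $\sum_{i\in\cS}z_ig_i(y)$.

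Let $\tau>0$ be small, let $T=2\tau$, and let $A\subset\R^d$ be the closed ball of radius $M=\pi\sqrt d/\tau$. Everyone starts at $x_0$. For $\theta\in\Theta$, put $b=a\one_{t\le\tau}$ and $F=-|a|^2/2$. For $\theta\notin\Theta$, put $b=a\one_{t>\tau}$ and $F=0$.

\emph{Step 2: the equilibrium.} Players outside $\cS$ have payoff zero, so all their strategies are optimal. Fix a unit vector $e_1$, and let $\Gamma_i=\tau^{-1/2}(X_\tau^i-X_0^i)\cdot e_1$ for $i\in\cS$. On $(\tau,T]$, player $j\notin\cS$ uses a constant control $a\in A$ such that $X_\tau^j+\tau a=y_j^*(\Gamma)$ in $\T$. Then $X_T^j=y_j^*(\Gamma)+W_T^j-W_\tau^j$.

Whatever the players in $\cS$ do, for $i\in\cS$ we have $\E[G(\theta_i,X_T^i,\phi_T)|\cF_\tau]=\xi_i$. Here $\xi_i$ is a fixed Borel function of $(X_\tau^k-X_0^k)_{k\in\cS}$, bounded by $L$. The Lipschitz property and the choice of $K_0$ give
\begin{equation}\label{xi}
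|\xi_i-g_i(y^*(\Gamma))|\le L|X_\tau^i-x_0|+C\sqrt\tau+\delta/4 .
\end{equation}

Let $\Pi$ be the projection onto $A$. Under $\PP^0$, consider the system
$$Y_t^i=\xi_i+\int_t^\tau\Big(\sum_{k\in\cS}\Pi(Z_s^{kk})\cdot Z_s^{ik}-\frac12|\Pi(Z_s^{ii})|^2\Big)ds-\sum_{k\in\cS}\int_t^\tau Z_s^{ik}\cdot dX_s^k,\qquad i\in\cS .$$
We use the theorem of Hamad\`ene-Lepeltier-Peng \cite{HLP}: a system of BSDEs has a square-integrable solution if its generator is a continuous function of $Z$ with linear growth and its terminal value is a bounded Borel function of the final position of the Brownian motion.

Put $\alpha_t^i=\Pi(Z_t^{ii})\one_{t\le\tau}$ and $H_0(p)=\max_{a\in A}(a\cdot p-|a|^2/2)\ge0$. If player $i$ alone switches to $a$, the drift of $Y^i$ is $a_t\cdot Z_t^{ii}-H_0(Z_t^{ii})$. This is at most $|a_t|^2/2$, with equality for $a=\alpha^i$. So her payoff is at most $Y_0^i$, with equality for $a=\alpha^i$. We have constructed a Nash equilibrium.

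\emph{Step 3: the players in $\cS$ exert effort.} Taking $a=0$ makes $Y^i$ a supermartingale, so $Y^i\ge-L$. From now on we work under $\PP^\alpha$. Let $Q_i=\int_0^\tau|\alpha_t^i|^2dt$. Then
\begin{equation}\label{rep}
\xi_i-\frac12Q_i=Y_0^i+\sum_{k\in\cS}\int_0^\tau Z_t^{ik}\cdot dW_t^k ,
\end{equation}
and $\E[\int_t^\tau|\alpha_s^i|^2ds|\cF_t]=2(\E[\xi_i|\cF_t]-Y_t^i)\le4L$. It follows that $\E Q_i^2\le8L\,\E Q_i\le32L^2$. By \eqref{rep}, $\E\int_0^\tau|Z_t^{ii}|^2dt\le C$.

Put $q=|\cS|^{-1}\sum_{i\in\cS}\E Q_i$. The variables $\gamma_i=\tau^{-1/2}W_\tau^i\cdot e_1$ are independent standard Gaussians. We have $|\Gamma_i-\gamma_i|\le Q_i^{1/2}$ and $\E|X_\tau^i-x_0|^2\le C\tau$. By the definition of $y^*$,
$$\sum_{i\in\cS}\gamma_ig_i(y^*(\Gamma))\ge\max_y\sum_{i\in\cS}\gamma_ig_i(y)-2L\sum_{i\in\cS}|\Gamma_i-\gamma_i| .$$
With \eqref{block} and \eqref{xi}, this yields
\begin{equation}\label{lower}
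\frac1{|\cS|}\sum_{i\in\cS}\E[\gamma_i\xi_i]\ge\frac{3\delta}4-C\sqrt q-C\sqrt\tau .
\end{equation}
On the other hand, $|z|\le|\Pi(z)|+|z|^2/M$ for all $z\in\R^d$. Hence \eqref{rep} gives
$$\E[\gamma_i\xi_i]=\frac12\E[\gamma_iQ_i]+\tau^{-1/2}\,\E\int_0^\tau Z_t^{ii}\cdot e_1\,dt\le C(\E Q_i)^{1/2}+C\sqrt\tau .$$
Comparing with \eqref{lower}, we find $q\ge c\delta^2$ for all $\tau$ below a small multiple of $\delta^2$.

\emph{Step 4: representative players do not.} For $i\in\cS$, the Hamiltonian is $H_0(p)\one_{t\le\tau}$, which lies in $[0,|p|^2/2]$. If a Picard iterate of \eqref{hjb} has gradient at most $2L$, then by \eqref{heat} the next has gradient at most $L+C\sqrt\tau$. So $|Du^i|\le2L\le M$ for small $\tau$. For $t\le\tau$, the integrand in the gap is then
$$\tfrac12|\alpha_t^i-Du_t^i(X_t^i)|^2\ge\tfrac14|\alpha_t^i|^2-2L^2 .$$
Thus $\Gap(\alpha)\ge\frac1{2K_0}(q/4-2L^2\tau)$. This is at least $c\delta^3$ when $\tau$ is a sufficiently small multiple of $\delta^2$.
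\end{proof}

\begin{cor}\label{cor:iff}
Consider a sequence of sizes $(K,n)$ with $N=Kn\to\infty$, and terminal interactions $G^N$ satisfying Assumption \ref{as:lip} with a fixed $L$. The following are equivalent.

(i) $\fw(G^N)\to0$.

(ii) For every $T$ and every $L'\ge L$, $\sup\Gap(\alpha)\to0$. The supremum is over all Nash equilibria $\alpha$ of all $N$-player games with data $(b,F,\one_\Theta G^N)$ on $[0,T]$, where $\Theta\subset I$ is Borel, the action space and initial law are arbitrary, and $b,F$ do not depend on $\mu$ and satisfy Assumption \ref{as:lip} with constant $L'$.
\end{cor}
\begin{proof}
These games have $\fw(H)=0$, and $\fw(\one_\Theta G^N)\le\fw(G^N)$ by Lemma \ref{lem:width}(iii). So (i) implies (ii) by Theorem \ref{thm:suff}. If $\fw(G^N)>\delta$ along a subsequence, then $n$ is bounded along it by Example \ref{eg:width}(i). Hence $K\to\infty$ along it, and Theorem \ref{thm:nec} shows that (ii) fails.
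\end{proof}

\section{Propagation of Chaos}\label{sec:chaos}

A small gap says that the players nearly follow the drifts $\beta^i$. These drifts are random and depend on the players' own noises, so the law of large numbers does not apply directly. Small width resolves this difficulty as well. It confines the drifts, up to a small error, to a deterministic family with $e^{o(N)}$ elements.

\begin{thm}\label{thm:chaos}
Let Assumptions \ref{as:lip} and \ref{as:smooth} hold. There is $\kappa'=\kappa'(d)>0$ with the following property. For any $K$, $n$ and profile $\alpha$, put $\delta=\Reg(\alpha)+\fw+1/N$ and $\rho=\Psi^K(\phi)$. Then, for all $t\in[0,T]$:

(i) For every $\Phi:\cM_0\times\cM_0\to\R$ that is $1$-Lipschitz in each variable,
$$\E^\alpha\big|\Phi(\phi_t,\rho_t)-\Phi^N(\rho_t)\big|\le C\delta^{\kappa'},\qquad\text{where }\ \Phi^N(\nu)=\E\,\Phi(\phi[Y^\nu],\nu).$$

(ii) $\E^\alpha d_1(\rho_t,\Psi^K(\rho)_t)\le C(\delta^{\kappa'}+\fs)$.

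(iii) $\E^\alpha d_1(\phi_t,\rho_t)\le C(\delta^{\kappa'}+n^{-1/(d+2)})$.
\end{thm}

Part (i) says that Lipschitz statistics do not distinguish the population from an independent sample of $\rho_t$. Part (ii) says that $\rho$ is an approximate weak equilibrium. By Example \ref{eg:width}(i), all three bounds vanish when $\Reg(\alpha)\to0$ and $n\to\infty$, uniformly in $K$.

\begin{proof}
We allow $\kappa'$ to decrease from line to line.

\emph{Step 1: replacing the controls.} Suppress $(\theta,t,x,\mu)$. For $a\in A$ and $p,q\in\R^d$,
$$h(p,a)+b(a)\cdot q\le H(p+q)\le H(p)+\partial_pH(p)\cdot q+\tfrac L2|q|^2 .$$
Optimizing in $q$ gives $|b(a)-\partial_pH(p)|^2\le2L\,(H(p)-h(p,a))$.

Consider a profile $g=(g^i)$ of regular fields that is constant on each $\cC_l$. Let $X^{g,i}=S^{g^i}(X_0^i,W^i)$. Let $\nu_t^g$ be the step ensemble of the laws of the $X^{g,i}_t$, computed with $g$ frozen. Then $\rho=\nu^\beta$. The last inequality and \eqref{ode} give
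\begin{equation}\label{replace}
\E\,d_1(\phi_t,\phi[X_t^\beta])\le C\Gap(\alpha)^{1/2}.
\end{equation}

\emph{Step 2: deterministic drifts.} For deterministic $g$, let $D(g)=\Phi(\phi[X_t^g],\nu_t^g)-\Phi^N(\nu_t^g)$. This is a centered function of the independent pairs $(X_0^i,W^i)$. Changing one pair changes it by at most $C/N$. The bounded differences inequality \cite[Theorem 6.2]{BLM} gives $\PP^\alpha(|D(g)|>r)\le2e^{-Nr^2/C}$. Hence, for a finite family $\cG$ of deterministic profiles,
\begin{equation}\label{union}
\E\max_{g\in\cG}|D(g)|\le C\sqrt{\log(2|\cG|)/N}.
\end{equation}

\emph{Step 3: approximating $\beta$ by a finite family.} Divide $[0,T)$ into $m$ equal intervals $T_k$. Let $[s]$ be the left endpoint of the interval containing $s$. Take a uniform grid of $m^d$ points $z$ in $\T$. For a regular field $g$, put $\sigma_{k,z}(g)=\int_{T_k}g_s(z)ds$. We claim that any two regular fields $g,g'$ satisfy
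\begin{equation}\label{summary}
\sup_t|S_t^g(x,\omega)-S_t^{g'}(x,\omega)|\le C\sum_{k,z}|\sigma_{k,z}(g)-\sigma_{k,z}(g')|+\frac Cm+C\int_0^T\frac{|\omega_s-\omega_{[s]}|}{\sqrt{T-s}}ds .
\end{equation}
Indeed, by \eqref{ode} it suffices to bound $\int_0^t(g-g')_s(y_s)ds$ for $y=S^g(x,\omega)$. The last, incomplete interval contributes at most $C/m$. On each complete interval, replace $y_s$ by the grid point nearest to $y_{[s]}$. This point is within $C/m+|\omega_s-\omega_{[s]}|$ of $y_s$, and \eqref{summary} follows.

The components of $(\sigma_{k,z}(\beta^i))_i$ form $dm^{d+1}$ random vectors in $\R^N$. Each has width at most $C\bar\fw^{1/2}$, by Lemmas \ref{lem:width}(ii) and \ref{lem:prop}. Partition the support of each as in \eqref{sudakov}, with $\eta=m^{-d-2}$. This induces a finite partition of the probability space, up to a null set. Choose one realization of $\beta$ in each cell. We obtain a deterministic family $\cG$ and a random element $g$ of $\cG$ such that
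$$\log|\cG|\le CNm^{3d+5}\bar\fw,\qquad\frac1N\sum_i\sum_{k,z}|\sigma_{k,z}(\beta^i)-\sigma_{k,z}(g^i)|\le\frac Cm\quad\text{a.s.}$$

The last term of \eqref{summary} does not involve the fields, and its mean is at most $Cm^{-1/2}$ when $\omega$ is Brownian. Apply \eqref{summary} first with $\omega=W^i$, and then with an independent Brownian motion. This gives
\begin{equation}\label{net}
\E\,d_1(\phi[X_t^\beta],\phi[X_t^g])+\E\,d_1(\rho_t,\nu_t^g)\le Cm^{-1/2}.
\end{equation}
Coupling the samples optimally shows that $\Phi^N$ is $2$-Lipschitz on step ensembles. By \eqref{replace}, \eqref{union} and \eqref{net}, the left side in (i) is at most
$$C\big(\Gap(\alpha)^{1/2}+m^{-1/2}+N^{-1/2}+(m^{3d+5}\bar\fw)^{1/2}\big).$$
Take $m=\lceil\bar\fw^{-1/(3d+6)}\rceil$ and use Theorem \ref{thm:suff}. This proves (i). Taking $\Phi=d_1$ and using \eqref{empirical} proves (iii).

\emph{Step 4: the fixed point property.} Fix $i$ and $t$. Let $f_{x,p}(\mu)$ be $G(\theta_i,x,\mu)$, or $H(\theta_i,t,x,p,\mu)$, or a component of $\partial_pH(\theta_i,t,x,p,\mu)$, with $|p|\le R_0$. Put $f^N_{x,p}(\nu)=\E f_{x,p}(\phi[Y^\nu])$. By (i), $\E|f_{x,p}(\phi_t)-f_{x,p}^N(\rho_t)|\le C\delta^{\kappa'}$.

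This difference is $C$-Lipschitz in $(x,p)$. Using an $\eta$-grid, its supremum over $(x,p)$ has mean at most $C\eta+C\eta^{-2d}\delta^{\kappa'}$. Optimizing in $\eta$ and using the definition of $\fs$, we get
\begin{equation}\label{coef}
\E\sup_{x,\,|p|\le R_0}|f_{x,p}(\phi_t)-f_{x,p}(\rho_t)|\le C(\delta^{\kappa'}+\fs).
\end{equation}
Since $\rho=\Psi^K(\phi)$, Lemma \ref{lem:stab} applied to the flows $\phi$ and $\rho$ proves (ii).
\end{proof}

The theorem uses no compactness in the type variable. When such compactness is available, we can pass to the limit.

\begin{thm}\label{thm:limit}
Let Assumptions \ref{as:lip} and \ref{as:smooth} hold, and let $b,F,G,\partial_pH$ and $\mu_0$ be $L$-Lipschitz in $\theta$, the last for $W_1$. Consider a sequence of games with these data, and profiles $\alpha^N$, such that $K\to\infty$, $\fs\to0$ and $\Reg(\alpha^N)\to0$. Let $\phi^N$ be the empirical flow. Then the flows $\rho^N=\Psi(\phi^N)$ are tight in $C([0,T];\cM_0)$, and every limit in law is the law of a weak equilibrium of the HMFG. If $n\to\infty$, the condition $\fs\to0$ is automatic and $\sup_t\E\,d_1(\phi_t^N,\rho_t^N)\to0$.
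\end{thm}
\begin{proof}
\emph{Step 1: tightness.} Let $u^N=(u^{N,\theta})_\theta$ solve \eqref{hjb} for the flow $\phi^N$. Subtract the equations for two types, and apply Lemma \ref{lem:gronwall} to essential suprema. This gives
$$\|u_t^{N,\theta}-u_t^{N,\theta'}\|_\infty+\sqrt{T-t}\,\|Du_t^{N,\theta}-Du_t^{N,\theta'}\|_\infty\le C|\theta-\theta'| .$$
By \eqref{ode}, $\rho^N$ is $C$-Lipschitz in $\theta$. It is also uniformly $\frac12$-H\"older in $t$. So it lies in a fixed compact set, and it is within $C/K$ of $\Psi^K(\phi^N)$. Since $\fw\to0$ by Example \ref{eg:width}(ii), the last assertion of the theorem follows from Theorem \ref{thm:chaos}(iii) and \eqref{empirical}.

The values $u_t^N$ lie in a fixed compact subset of $L^2(I\times\T)$. Let $\psi$ be bounded on $I$ and let $e$ be a trigonometric basis function. As in \eqref{mart}, $\langle u_t^N,\psi\otimes e\rangle$ is the sum of a bounded martingale and a Lipschitz process, with bounds independent of $N$. With $[t]$ as in the previous proof, it follows that
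$$\E\int_0^T\langle u_t^N-u_{[t]}^N,\psi\otimes e\rangle^2dt\le C_{\psi,e}/m .$$
By compactness of the values, $\sup_N\E\int_0^T\|u_t^N-u_{[t]}^N\|_{L^2}^2dt\to0$ as $m\to\infty$. For fixed $m$, the step processes $u^N_{[\cdot]}$ lie in a compact set. Hence $u^N$ is tight in $L^2([0,T]\times I\times\T)$. Let $(\rho,u)$ be a limit in law of $(\rho^N,u^N)$.

\emph{Step 2: identification.} The fields satisfying \eqref{ubounds} form a closed subset of $L^2$. On this subset, by the Arzel\`a-Ascoli theorem and dominated convergence, $u^k\to u$ in $L^2$ implies $\int_I\int_0^T\|Du_t^{k,\theta}-Du_t^\theta\|_\infty dt\,d\theta\to0$.

Let $\tilde u(\rho,u)$ be the expression inside the conditional expectation in \eqref{hjb}. Let $\Xi(\rho,u)$ be the ensemble of laws generated by the drifts $\partial_pH(\theta,t,\cdot,Du^\theta_t,\rho_t)$. By the previous remark and \eqref{ode}, both are continuous functions of $(\rho,u)$, with values in $L^2$ and $C([0,T];\cM_0)$ respectively. By definition,
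$$\rho^N=\Xi(\phi^N,u^N),\qquad u_t^N=\E[\tilde u_t(\phi^N,u^N)|\cF_t].$$
By \eqref{coef} and the Lipschitz dependence on $\theta$ and $\mu$, replacing $\phi^N$ by $\rho^N$ changes $\Xi$ and $\tilde u$ by $o(1)$ in mean. In the limit we therefore have $\rho=\Xi(\rho,u)$ and
$$\E\Big[\chi\int_r^{r'}\big(u_t-\tilde u_t(\rho,u)\big)dt\Big]=0,\qquad r<r'.$$
Here $\chi$ is any bounded continuous function of finitely many values of $(\rho_t,\int_0^tu_sds)$ at times $t\le r$.

Let $(\cG_t)$ be the usual augmentation of the filtration generated by this process. Then $\int_0^t(u_s-\E[\tilde u_s|\cG_s])ds$ is a continuous martingale of finite variation, so it vanishes. Thus a version of $u$ solves \eqref{hjb} for $\rho$, for almost every $\theta$. It follows that $\rho=\Xi(\rho,u)=\Psi(\rho)$.
\end{proof}

\section{A Folk Theorem}\label{sec:folk}

Theorem \ref{thm:nec} uses indifferent players and data that depend on $N$. We now give a single HMFG, with strictly convex costs and a unique weak equilibrium, for which the mean field limit fails.

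Let $d=1$. For $R>0$, let $\mathcal A_R$ be the set of progressively measurable functionals $a^*:[0,1]\times C([0,1];\R)\to[-R,R]$ such that
$$\xi(\omega)=\int_0^1a^*(t,\omega)\,d\omega_t-\frac12\int_0^1a^*(t,\omega)^2dt$$
satisfies $|\xi|\le R$ Wiener almost surely. By It\^o's formula, every feedback $\partial_xf(t,\omega_t)$ with $f$ smooth on $[0,1]\times\T$ belongs to $\mathcal A_R$ for large $R$.

\begin{thm}\label{thm:folk}
Let $d=1$, $T=3$ and $\mu_0^\theta=\delta_0$. Fix $n\ge1$ and $R>0$. There exist $M$ and a Borel function $G$ such that the game with $A=[-M,M]$, $b=a$ and $F=-a^2/2$ has the following properties.

(i) Assumptions \ref{as:lip} and \ref{as:smooth} hold for some $L$. The function $G$ is smooth in $x$ and has linear functional derivatives of all orders in $\mu$. Each of them is bounded, as is each of its space derivatives.

(ii) The HMFG has exactly one weak equilibrium. In it, every type uses the zero control.

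(iii) For every $a^*\in\mathcal A_R$ and every $K=200\cdot2^j$ with $j\ge1$, the $N$-player game has a profile in which no player can gain more than $Ce^{-cN}$ by deviating, and in which the first $N/200$ players are independent and satisfy
$$dX_t^i=a^*(t,X^i)\,dt+dW_t^i,\qquad t\in[0,1].$$
The constants $c,C>0$ depend only on $n$ and $R$.
\end{thm}
\begin{proof}
Divide the types into \emph{workers} $I_1=(0,\frac1{200}]$, \emph{bystanders} $I_2=(\frac1{200},\frac1{100}]$ and \emph{messengers} $I_3=(\frac1{100},1]$. Write $\langle f,g\rangle_r=|I_r|^{-1}\int_{I_r}fg\,d\theta$.

\emph{Step 1: the code.} At level $j$, put $k=2^j$ and cut $I$ into $200k$ equal intervals, closed on the right. Then $I_1,I_2,I_3$ contain $k$, $k$ and $198k$ intervals. A \emph{message} is a triple $\mathsf m=(j,v,z)$, where $v:I_1\to\{\pm1\}$ and $z:I_2\to\{\pm1\}$ are constant on the intervals of level $j$. There are $4^k$ messages of level $j$. We claim that there are codewords $c_{\mathsf m}:I_3\to\{\pm1\}$, each constant on the intervals of its level, such that
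\begin{equation}\label{code}
\langle c_{\mathsf m},c_{\mathsf m'}\rangle_3\le\tfrac14\qquad\text{whenever }\mathsf m\ne\mathsf m' .
\end{equation}
To see this, group the level $j$ intervals of $I_3$ into $99k$ consecutive pairs. On each pair, let $c_{\mathsf m}$ be $(1,-1)$ or $(-1,1)$, independently with equal probabilities. Then $c_{\mathsf m}$ is orthogonal to all codewords of lower level. Within level $j$, Hoeffding's inequality shows that \eqref{code} fails with probability at most $16^ke^{-99k/32}<1$. This proves the claim.

\emph{Step 2: the payoff.} Put $\bar\mu(\theta)=\int\sin x\,\mu^\theta(dx)$. Let $B^1,\dots,B^n$ be independent Brownian motions from $0$, and define $\eta>0$ by
$$3\eta=e^{-1/2}\,\E\Big|\frac1n\sum_{i\le n}\sin B_2^i\Big| .$$
Choose smooth functions $\chi_1,\chi_2:\R\to[0,1]$. We require $\chi_1=0$ below $\frac23$ and $\chi_1=1$ above $\frac34$, while $\chi_2=0$ below $\eta$ and $\chi_2=1$ above $2\eta$. The heat kernel $p_1$ on $\T$ is bounded above and away from zero. So we can fix $\Lambda$ large enough that, for all $x$ and both signs,
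\begin{equation}\label{Lambda}
\int_\T(\pm\sin y)\,e^{\pm\Lambda\sin y}p_1(y-x)\,dy\ge\frac78\int_\T e^{\pm\Lambda\sin y}p_1(y-x)\,dy .
\end{equation}
Let $M=\max(R,\Lambda)$ and
\begin{equation}\label{G}
G(\theta,x,\mu)=\sum_{\mathsf m=(j,v,z)}\chi_1\big(\langle c_{\mathsf m},\bar\mu\rangle_3\big)\,\chi_2\big(\langle z,\bar\mu\rangle_2\big)\Big[nR\,v(\theta)\one_{I_1}(\theta)+\Lambda\,c_{\mathsf m}(\theta)\sin x\,\one_{I_3}(\theta)\Big].
\end{equation}
Since $|\bar\mu|\le1$, for $\mathsf m\ne\mathsf m'$ we have
$$\langle c_{\mathsf m}+c_{\mathsf m'},\bar\mu\rangle_3\le\langle|c_{\mathsf m}+c_{\mathsf m'}|,1\rangle_3=1+\langle c_{\mathsf m},c_{\mathsf m'}\rangle_3\le\tfrac54 .$$
Each map $\mu\mapsto\langle c_{\mathsf m},\bar\mu\rangle_3$ is $2$-Lipschitz. So the sets $\{\langle c_{\mathsf m},\bar\mu\rangle_3\ge\frac23\}$ are at mutual distance at least $\frac1{24}$. On a ball of radius $\frac1{50}$ in $\cM_0$, at most one term of \eqref{G} is therefore nonzero. Each term is a smooth function of $x$ and of two linear functionals of $\mu$, with bounds independent of $\mathsf m$. Also, $\partial_pH$ is the projection onto $[-M,M]$. This proves (i).

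\emph{Step 3: the mean field game.} Let $\rho$ be a weak equilibrium. For $\theta\in I_2$ we have $G=0$. Since $H(0)=\partial_pH(0)=0$, we get $u^\theta=0$ and $\beta^\theta=0$. So $\rho_T^\theta$ is the law of $B_T$, and $\bar\rho_T=0$ almost everywhere on $I_2$. As $\chi_2(0)=0$, it follows that $G(\theta,\cdot,\rho_T)=0$ for every $\theta$. Hence all types use the zero control. The same computation shows that this is an equilibrium, which proves (ii).

\emph{Step 4: the strategies.} Fix $a^*\in\mathcal A_R$, and a Borel version of $\xi$ bounded by $R$. Let $K=200k$ with $k=2^j$. Bystanders use the zero control. Worker $i$ uses $a^*(t,X^i)$ on $[0,1]$ and zero afterwards.

At time $2$ a message $\mathsf m=(j,v,z)$ is formed as follows. For $l\le k$, consider the bystander group $\cC_{k+l}$. Let $z_l$ be the sign of $\sum_{i\in\cC_{k+l}}\sin X_2^i$. Let $U_l$ be the standard normal distribution function evaluated at $X_2^i-X_1^i$, where $i$ is the first player of this group. Put
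$$v_l=1\quad\text{if}\quad U_l\le\frac12\Big(1+\frac1{nR}\sum_{i\in\cC_l}\xi(X^i)\Big),\qquad v_l=-1\quad\text{otherwise}.$$
For a messenger $i$, put $c_i=c_{\mathsf m}(\theta_i)$. It depends only on the paths of the workers and bystanders.

Define the \emph{ideal game} by changing the terminal payoffs to $nRv_l$ for a worker in $\cC_l$, to $0$ for a bystander, and to $\Lambda c_i\sin X_3^i$ for a messenger. We complete the profile so that it is an exact Nash equilibrium of the ideal game. The strategy of the bystanders is clearly optimal.

Suppose that worker $i\in\cC_l$ switches to a strategy $a$. The variable $U_l$ remains uniform and independent of $\cF_1$, so $\E[nRv_l|\cF_1]=\sum_{i'\in\cC_l}\xi(X^{i'})$. The laws of the other workers do not change. Up to a constant, her payoff is
$$\E\Big[\xi(X^i)-\frac12\int_0^3a_t^2dt\Big]=-\frac12\E\int_0^1\big(a_t-a^*(t,X^i)\big)^2dt-\frac12\E\int_1^3a_t^2dt .$$
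So the prescribed strategy is optimal.

For a messenger $i$, let $V^\pm(t,\cdot)=\log P_{3-t}(e^{\pm\Lambda\sin})$. Then $|\partial_xV^\pm|\le\Lambda\le M$ and $\partial_tV^\pm+\frac12\partial_{xx}V^\pm+H(\partial_xV^\pm)=0$. On $[2,3]$ she uses the feedback $\partial_xV^{c_i}(t,X_t^i)$. By It\^o's formula it is optimal, with continuation value $V^{c_i}(2,X_2^i)$.

To define her strategy on $[0,2]$, let $\cS$ be the set of workers and bystanders. Under $\PP^0$, in the filtration generated by $X^i$ and $(X^r)_{r\in\cS}$, solve the Lipschitz BSDE
$$Y_t=V^{c_i}(2,X_2^i)+\int_t^2\Big(H(Z_s^i)+\sum_{r\in\cS}\alpha_s^rZ_s^r\Big)ds-\sum_{r\in\cS\cup\{i\}}\int_t^2Z_s^r\,dX_s^r .$$
Put $\alpha_t^i=\partial_pH(Z_t^i)$. If she uses $a$, then whatever the other messengers do, the drift of $Y$ is $a_tZ_t^i-H(Z_t^i)\le a_t^2/2$. Equality holds for $a=\alpha^i$. So her strategy is optimal as well.

\emph{Step 5: the message is read correctly.} Work under $\PP^\alpha$. Given $\cF_2$, the variables $c_i\sin X_3^i$ of the messengers are independent. The conditional density of $X_3^i$ is proportional to $e^{c_i\Lambda\sin y}p_1(y-X_2^i)$, so their conditional means are at least $\frac78$ by \eqref{Lambda}. Their average is $\langle c_{\mathsf m},\bar\phi_3\rangle_3$.

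Next, $\langle z,\bar\phi_3\rangle_2$ is the average of the $k=N/(200n)$ independent variables $\frac{z_l}n\sum_{i\in\cC_{k+l}}\sin X_3^i$. Each has mean $3\eta$, because $P_1\sin=e^{-1/2}\sin$. By Hoeffding's inequality, the event
$$E=\big\{\langle c_{\mathsf m},\bar\phi_3\rangle_3\ge\tfrac34,\ \ \langle z,\bar\phi_3\rangle_2\ge2\eta\big\}$$
has probability at least $1-2e^{-cN}$. By \eqref{density}, under any unilateral deviation its complement still has probability at most $Ce^{-cN}$, with a smaller $c$.

On $E$, the only nonzero term of \eqref{G} is that of $\mathsf m$, and both of its cutoffs equal $1$. So on $E$ the true terminal payoffs equal the ideal ones. Both are bounded. The expected payoffs of the two games therefore differ by at most $Ce^{-cN}$, under $\alpha$ and under every unilateral deviation. Since $\alpha$ is a Nash equilibrium of the ideal game, no player can gain more than $Ce^{-cN}$ in the true game. The drift of each worker depends only on her own path, so the workers are independent. This proves (iii).
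\end{proof}

\begin{rem}
A representative worker has a terminal payoff that does not depend on her state, so $Du^i=0$ for workers. The profile above therefore satisfies $\Gap(\alpha)\ge\frac1{400}\E\int_0^1a^*(t,X^1)^2dt$, while $\Reg(\alpha)\le Ce^{-cN}$. By Theorem \ref{thm:suff}, the width of \eqref{G} does not vanish. By Example \ref{eg:width}(ii), no such example can be Lipschitz in $\theta$.

The sampling bias plays no role in the failure. To see this, replace the laws $\nu^{\theta_i}$ by $\delta_{Y_i^\nu}$, one player at a time. At each step the first order change of $G$ has mean zero and the remainder is $O(N^{-2})$. Hence $\fs=O(1/N)$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AS} N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory}, 92:318--342, 2000.

\bibitem{ACL} A. Aurell, R. Carmona, and M. Lauri\`ere. Stochastic graphon games: II. The linear-quadratic case. \emph{Appl. Math. Optim.}, 85, 2022.

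\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CH} P. E. Caines and M. Huang. Graphon mean field games and their equations. \emph{SIAM J. Control Optim.}, 59:4373--4399, 2021.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785, 2019.

\bibitem{CD} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Adv. Math.}, 299:396--450, 2016.

\bibitem{CJR} M. Cirant, J. Jackson, and D. F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526, 2025.

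\bibitem{Dj} M. F. Djete. Non-exchangeable mean field games with moderate interactions and common noise. arXiv:2605.14901, 2026.

\bibitem{El} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28:1548--1596, 2018.

\bibitem{FLP} D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory}, 79:46--71, 1998.

\bibitem{HLP} S. Hamad\`ene, J.-P. Lepeltier, and S. Peng. BSDEs with continuous coefficients and stochastic differential games. In \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. Ser. 364, pages 115--128. Longman, 1997.

\bibitem{HM} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55:303--328, 1987.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

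\bibitem{La} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30:1693--1761, 2020.

\bibitem{LF} D. Lacker and L. Le Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.}, 33:2681--2733, 2023.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Pe} S. Peng. Stochastic Hamilton-Jacobi-Bellman equations. \emph{SIAM J. Control Optim.}, 30:284--304, 1992.

\bibitem{Q} B. Qiao. Heterogeneous mean field games and local well-posedness. arXiv:2511.19766, 2025.

\bibitem{Ru} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{Proc. 57th IEEE Symposium on Foundations of Computer Science}, pages 258--265, 2016.

\bibitem{SW} T. Sugaya and A. Wolitzky. Repeated games with many players. Preprint, 2026.

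\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
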